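\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\K{{\mathbb K}}
\def\D{\mathbf{D}}
\def\M{\mathcal{M}}
\def\cR{\mathcal{R}}
\def\cD{\mathcal{D}}
\def\cS{\mathcal{S}}
\def\Id{\mathrm{Id}}
\def\one{\mathbf{1}}

\begin{document}

\title[Null controllability without control]{Null controllability without control for a degenerate parabolic system with non-diagonalizable diffusion matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the system $\partial_tY=\D(aY_x)_x+A(t,x)Y$ on $(0,1)$, where $\D$ is a constant coercive matrix and $a(x)=x^{4/3}$ or $a\equiv1$. We prove that there is a bounded measurable coupling matrix $A$ for which \emph{all} solutions vanish at a prescribed time if and only if $\D$ has a Jordan block of size at least three. Such a system is null controllable with a zero control matrix, so the necessity of Kalman's rank condition does not extend to bounded variable couplings.
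\end{abstract}

\maketitle

\section{Introduction and Main result}

This paper is concerned with the parabolic system
\begin{equation}\label{syst}
\left\lbrace\begin{array}{lll}
\partial_tY=(\D\M+A(t,x))Y+Bv\one_\omega&\text{in}&Q,\\
\mathbf CY=0&\text{on}&\Sigma,\\
Y(0,x)=Y_0(x)&\text{in}&(0,1).
\end{array}\right.
\end{equation}
Here $Q=(0,T)\times(0,1)$, $\Sigma=(0,T)\times\{0,1\}$, $\omega\subset(0,1)$ is open and nonempty, $B$ is a constant matrix with $n$ rows, and $A\in L^\infty(Q;\mathcal L(\R^n))$. The constant matrix $\D\in\mathcal L(\R^n)$ satisfies, for some $\alpha>0$,
\begin{equation}\label{coer}
\D\xi\cdot\xi\geqslant\alpha|\xi|^2\qquad\forall\xi\in\R^n .
\end{equation}
Its eigenvalues may be complex, and its Jordan blocks are taken over $\C$. The operator $\M y=(ay_x)_x$ and the boundary condition $\mathbf CY=0$ are given by one of the two lines
\begin{equation}\label{coef}
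\begin{cases}
a(x)=x^{4/3},&Y(1)=(aY_x)(0)=0\quad\text{(strongly degenerate case)},\\
a(x)=1,&Y(0)=Y(1)=0\quad\text{(nondegenerate case)}.
\end{cases}
\end{equation}
We call \eqref{syst} \emph{null controllable} at time $T$ if each $Y_0\in L^2(0,1)^n$ admits a square integrable control $v$ for which $Y(T)=0$.

When $A$ is constant, null controllability is characterized by the Kalman condition
\begin{equation}\label{kalman}
\mathrm{rank}\,[\lambda_i\D-A\,|\,B]=n\qquad\forall i\geqslant1,
\end{equation}
where the $\lambda_i$ are the eigenvalues of $-\M$ and $[X|B]=(X^{n-1}B|\cdots|XB|B)$. In the nondegenerate case this is due to Ammar-Khodja et al.\ \cite{AK} for diagonalizable $\D$, to Fern\'andez-Cara, Gonz\'alez-Burgos and de Teresa \cite{FGT} for Jordan blocks of size at most four, and to Lissy and Zuazua \cite{LZ} in general. Chen and Le Balc'h \cite{CL} recently extended it to measurable control sets. Ait Ben Hassi, Fadili and Maniar \cite{AFM} obtained the same criterion, for Jordan blocks of any size, in a class of degenerate coefficients which contains $x^{4/3}$. For variable couplings, sufficient conditions are given in \cite{FGT} and, when the matrices depend on time only, in \cite{ALL}.

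We ask whether the necessity part of the result of \cite{AFM} survives, in any form, for bounded variable couplings. These are the couplings which appear when the semilinear systems of \cite[Section 6]{AFM} are linearized. The weakest conceivable necessary condition is $B\neq0$. Our main result says that even this one fails as soon as $\D$ has a Jordan block of size three, and only then.

\begin{theorem}\label{main}
Assume \eqref{coer} and \eqref{coef}, and let $T>0$. The following assertions are equivalent.
\begin{enumerate}
\item[(i)] $\D$ has a Jordan block of size at least three.
\item[(ii)] There exists $A\in L^\infty(Q;\mathcal L(\R^n))$ such that, for every $Y_0\in L^2(0,1)^n$, the solution of \eqref{syst} with $v=0$ satisfies $Y(T)=0$.
\item[(iii)] For every $\varepsilon>0$ there exists $A$ with $\|A\|_{L^\infty(Q)}\leqslant\varepsilon$ such that, for $v=0$, the map $Y_0\mapsto Y(T)$ has finite rank.
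\end{enumerate}
\end{theorem}

The coupling in (ii) is real and does not depend on $Y_0$, and three equations are enough. Extending it periodically in time gives a parabolic system whose period map is zero. For a given $T$ it cannot be taken arbitrarily small, because the map $Y_0\mapsto Y(T)$ depends continuously on $A$ and is nonzero for $A=0$. Our couplings act on the whole interval and are only known to be bounded and measurable. We do not treat the other powers $a(x)=x^\beta$.

The substance of the theorem is that (i) implies (ii) and (iii). The converse follows from classical backward uniqueness \cite{LM,BT}, combined with a change of unknown found in Kostianko and Zelik \cite[Remark 2.6]{KZ2}.

Counterexamples to uniqueness in which a solution is pushed to higher and higher frequencies go back to Pli\'s \cite{Plis}; see also Miller \cite{Miller}. There the coefficients are fitted to one solution. The closest results we know that concern all the solutions of one equation are the counterexamples to Floquet theory of Eden, Kalantarov and Zelik \cite{EKZ}, for abstract equations, and of Kostianko and Zelik \cite{KZ1}, for one-dimensional systems with first order terms. In these, all solutions decay faster than exponentially as $t\to\infty$, but no nonzero solution reaches zero. That Jordan blocks amplify lower order terms is a theme of \cite{KZ2}. We know of no earlier uniformly parabolic system with bounded coefficients whose evolution operator vanishes, or has finite rank.

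The proof removes the dimensions of the space of solutions in batches. There are about $K$ dimensions with frequency of order $K$. Destroying them one at a time with a block of size three would take too long, and a coupling which destroys some solutions scrambles the others. We therefore build a single small coupling which destroys a large subspace at once. We also show that any subspace of large dimension can be quickly moved so that it contains this one, unless its dimension drops on the way. We borrow three tools: the Lyapunov--Perron method (as in \cite{KZ2}), the random signs of Salem and Zygmund \cite{SZ}, and the quadratic iteration on shrinking time intervals used in bilinear control by Alabau-Boussouira, Cannarsa and Urbani \cite{ACU}.

The letters $C,c$ stand for positive constants which depend only on $\D$ unless otherwise stated, and which need not be the same at each occurrence.

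The plan is the following. Section 2 reduces the problem to the case $a\equiv1$ and deals with Jordan blocks of size at most two. Section 3 contains an observability estimate. The constructions are carried out in Section 4, and Theorem \ref{main} is proved in Section 5. Section 6 gives a consequence for semilinear systems.

\section{Wellposedness and reduction of the problem}

Let $a(x)=x^{4/3}$, and put $\tilde x=\pi x^{1/3}$ and $y(\tilde x)=\tilde xY(x)$. The map $Y\mapsto y$ is a constant multiple of a unitary operator from $L^2(0,1)$ onto $L^2(0,\pi)$, and
$$\tilde x\,(x^{4/3}Y_x)_x=\frac{\pi^2}{9}\,y_{\tilde x\tilde x}.$$
The functions $x^{-1/3}\sin(j\pi x^{1/3})$, $j\geqslant1$, belong to the domain of the self-adjoint operator $\M$ (see \cite[Section 2]{AFM}) and form an orthogonal basis of $L^2(0,1)$. Hence $\M$ is transformed into a multiple of the Dirichlet Laplacian, while multiplication operators remain multiplication operators with the same norm. After a rescaling of time, both cases of \eqref{coef} with $v=0$ reduce to
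\begin{equation}\label{red}
y_t=\D y_{xx}+A(t,x)y\quad\text{for }0<x<\pi,\qquad y(t,0)=y(t,\pi)=0 .
\end{equation}

Let $H=L^2(0,\pi)^n$, with norm $\|\cdot\|$, and let $e_j(x)=\sqrt{2/\pi}\sin jx$. For $A=0$, the solutions are given by the contraction semigroup
$$S(t)(\xi e_j)=(e^{-tj^2\D}\xi)e_j,\qquad |e^{-t\D}|\leqslant e^{-\alpha t}.$$
The operators $S(t)$ are also uniformly bounded on $L^1$ and on $L^\infty$. Indeed, they act on odd $2\pi$-periodic functions by convolution with $t^{-1/2}G(x/\sqrt t)$, where $G$ is the Schwartz function with Fourier transform $e^{-\zeta^2\D}$.

A \emph{coupling of length $\tau$} is an element $A$ of $L^\infty((0,\tau)\times(0,\pi);\mathcal L(\R^n))$. By Duhamel's formula, \eqref{red} has a unique mild solution $y(t)=U_A(t)y(0)$ in $C([0,\tau];H)$, and $\|U_A(t)\|\leqslant e^{t\|A\|_\infty}$. We write $U_A=U_A(\tau)$. Applying couplings one after the other adds their lengths and composes these operators.

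For a finite set $I$ of positive integers, let $E_I=\{\sum_{j\in I}\xi_je_j:\xi_j\in\R^n\}$. We write $E_k$ when $I=\{1,\dots,k\}$, and $\Pi_k$ for the orthogonal projection onto $E_k$. On $E_k$ the operator $S(t)$ is also defined for $t<0$, with norm at most $e^{|\D|k^2|t|}$. A subspace $F\subset H$ is called \emph{$\varepsilon$-close} to a finite dimensional subspace $W$ if $F=(\Id+\cR)W$ for a linear map $\cR:W\to H$ with $\|\cR\|\leqslant\varepsilon$.

\begin{proposition}\label{bu}
If all Jordan blocks of $\D$ have size at most two, then $U_A$ is injective for every coupling $A$.
\end{proposition}

\begin{proof}
Let $L=-\partial_x^2\geqslant1$. Away from $t=0$, a solution $y$ satisfies $y_t,Ly\in L^2_tH$ by maximal regularity. Write $y$ in a complex Jordan basis and, in each block of size two, replace the first component $y_1$ by $L^{-1/2}y_1$. The new unknown $z$ satisfies
$$z'+\D_0Lz=g,\qquad\|g\|\leqslant C\|L^{1/2}z\|,$$
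where $\D_0$ is the diagonal matrix of eigenvalues. The operator $\mathcal B=(\mathrm{Re}\,\D_0)L$ is positive and commutes with the skew-adjoint part of $\D_0L$. As long as $z\neq0$, the quotient $\nu=\langle\mathcal Bz,z\rangle/\|z\|^2$ therefore satisfies
$$\|z\|^2\nu'=-2\|(\mathcal B-\nu)z\|^2+2\,\mathrm{Re}\langle g,(\mathcal B-\nu)z\rangle\leqslant\tfrac12\|g\|^2\leqslant C\nu\|z\|^2 ,$$
with constants depending on $A$. So $\nu$ stays bounded after any positive time. Since $(\log\|z\|)'\geqslant-C(1+\nu)$, a solution with $z(0)\neq0$ cannot reach zero.
\end{proof}

\section{An observability estimate for the free system}

The following estimate is of a standard type \cite{LR,CL}. We include a proof because we need the dependence of the constant on the interval.

\begin{proposition}\label{obs}
For every interval $J\subset(0,\pi)$, every $0<\sigma\leqslant1$ and every $y\in H$,
$$\|S(\sigma)y\|\leqslant\exp\Big(\frac C\sigma\log^2\frac{10}{|J|}\Big)\int_0^\sigma\!\!\int_J|S(t)y|\,dx\,dt .$$
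\end{proposition}

\begin{proof}
Lagrange interpolation at $2k+1$ equally spaced points of $J$, averaged over their position, gives $\|p\|\leqslant e^{\rho k}\|p\|_{L^1(J)}$ for $p\in E_k$, with $\rho=C\log(10/|J|)\geqslant1$. Fix $C_1\geqslant1$ with $\alpha C_1^2\geqslant12$, and put $\Gamma=16C_1^2\rho^2$.

Let $y\ne0$ and $z(t)=S(t)y$. Choose $t\in(0,\sigma]$ which maximizes $e^{-\Gamma/t}\|z(t)\|$. Then $\|z(t/2)\|\leqslant e^{\Gamma/t}\|z(t)\|$. For $3t/4<t'<t$, splitting $z(t')$ by means of $\Pi_k$ gives
$$\|z(t)\|\leqslant\|z(t')\|\leqslant e^{\rho k}\|z(t')\|_{L^1(J)}+3e^{\rho k-\alpha k^2t/4+\Gamma/t}\|z(t)\|.$$
Take $k=\lceil C_1\sqrt\Gamma/t\rceil$. Then $\rho k\leqslant\Gamma/(2t)$ and $\alpha k^2t/4\geqslant3\Gamma/t$, so the last term is at most $\frac12\|z(t)\|$. Integrating in $t'$, and using $8/t\leqslant e^{\Gamma/(2t)}$, we obtain
$$e^{-\Gamma/\sigma}\|z(\sigma)\|\leqslant e^{-\Gamma/t}\|z(t)\|\leqslant\int_0^\sigma\!\!\int_J|z| .\qedhere$$
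\end{proof}

\section{Some useful results}

The first two propositions hold for every $\D$ satisfying \eqref{coer}. The first one recovers the low frequencies, up to a very small error, from an arbitrary subspace of large dimension.

\begin{proposition}\label{restore}
There is a constant $C_0$ such that the following holds for all large integers $K$. For every finite dimensional subspace $F\subset H$ there is a coupling $A$ of length at most $2K^{-1/2}$, with $\|A\|_\infty\leqslant e^{-K}$, such that either $\dim U_AF\leqslant C_0K$, or $U_AF$ contains a subspace which is $\exp(-K^{4/3})$-close to $E_K$.
\end{proposition}

\begin{proof}
Fix an integer $M\geqslant1$ with $\alpha M^2\geqslant|\D|+1$. Put $K'=MK$, $k=(n+1)K'$ and $C_0=n(n+1)M$. We stop the construction if the dimension of the image of $F$ is ever at most $nk=C_0K$, and assume from now on that this does not happen. Let $\mathbf u_1,\dots,\mathbf u_n$ be the canonical basis of $\R^n$, and let $\delta^k_x=\sum_{j\leqslant k}e_j(x)e_j$.

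\smallskip\noindent{\bf Step 1:} \emph{We bring into the image of $F$ a subspace $F_1$ of dimension $nk$ such that}
\begin{equation}\label{crude}
\|y\|_{L^1}\leqslant e^{k^9}\|\Pi_ky\|\qquad\forall y\in F_1 .
\end{equation}
The vectors $\delta^k_x\mathbf u_\iota$, with $x=\pi l/(k+1)$, $1\leqslant l\leqslant k$ and $1\leqslant\iota\leqslant n$, form an orthogonal basis of $E_k$, and each has norm $\sqrt{(k+1)/\pi}$. Enumerate them as $\phi_r=\delta^k_{x_r}\mathbf u_{\iota_r}$, $1\leqslant r\leqslant nk$. We apply $nk$ successive couplings of length $\sigma=k^{-6}$.

To define the $r$-th one, choose $y\neq0$ in the current image of $F$ with $\Pi_ky=0$. Put
$$z(t)=S(t)y,\qquad J=(x_r-k^{-3},x_r+k^{-3}),\qquad\mu=\int_0^\sigma\!\!\int_J|z|,\qquad\eta_r=e^{-2rk^7}.$$
By Proposition \ref{obs}, $0<\|z(\sigma)\|\leqslant e^{k^7}\mu$. Let $A\xi=\eta_r\one_J\,|z|^{-1}(z\cdot\xi)\,\mathbf u_{\iota_r}$, with $A=0$ where $z=0$. The difference $\zeta(t)=U_A(t)y-z(t)$ satisfies
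$$\zeta(t)=\int_0^tS(t-t')\big(\eta_r\one_J|z|\,\mathbf u_{\iota_r}+A\zeta\big)(t')\,dt',$$
so $\|\zeta(t)\|_{L^1}\leqslant C\eta_r\mu$. We have $\Pi_kz=0$ and
$$\|\Pi_k\|_{L^1\to L^2}\leqslant Ck^{1/2},\qquad\|\delta^k_x-\delta^k_{x_r}\|\leqslant Ck^{3/2}|x-x_r|,\qquad\|(S(t)-\Id)\Pi_k\|\leqslant Ck^2t .$$
Therefore $y_r=U_Ay/(\eta_r\mu)$ satisfies
\begin{equation}\label{yr}
\|\Pi_ky_r-\phi_r\|\leqslant Ck^{-3/2},\qquad\|y_r\|_{L^1}\leqslant Ce^{k^7}/\eta_r .
\end{equation}
The subsequent couplings have total length at most $nk^{-5}$ and norm at most $\eta_re^{-2k^7}$. They multiply the $L^1$ norm of $y_r$ by at most $C$, and they change $\Pi_ky_r$ by at most $Ck^{-5/2}+Ck^{1/2}e^{-k^7}$. Thus, at the end, the images of all the $y_r$ still satisfy \eqref{yr} with a larger constant. Their span $F_1$ has dimension $nk$ and satisfies \eqref{crude}.

\smallskip\noindent{\bf Step 2:} \emph{With $\eta=\exp(-K^{5/4})$, we obtain a subspace $F_2$ of dimension $nK'$ such that}
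\begin{equation}\label{fine}
\|y\|\leqslant\eta^{-4}\|\Pi_{K'}y\|\qquad\forall y\in F_2 .
\end{equation}
First let the system evolve freely during the time $k^{-2}$. By \eqref{crude}, the Fourier coefficients of $y\in S(k^{-2})F_1$ satisfy $|\hat y_j|\leqslant Ce^{k^9-\alpha j^2/k^2}\|y\|$. We use this for $j>k^6$, and the Cauchy--Schwarz inequality for $j\leqslant k^6$, to get
\begin{equation}\label{bern}
\sum_jj^2|\hat y_j|\leqslant k^{16}\max_{x,\iota}|y(x)\cdot\mathbf u_\iota| .
\end{equation}
The space $S(k^{-2})F_1\cap\ker\Pi_{K'}$ contains a subspace of dimension $nk-nK'=n^2K'$. On this subspace, choose $n^2K'$ functionals $y\mapsto y(x_b)\cdot\mathbf u_{\iota_b}$ whose determinant has maximal modulus (these are new points $x_b$). By Cramer's rule, the dual basis $(y_b)$ satisfies $|y_b(x)\cdot\mathbf u_\iota|\leqslant1$ for all $x$ and $\iota$.

We keep $nK'$ indices $b$ for which $\iota_b$ has a common value $\iota$. By \eqref{bern}, the corresponding points $x_b$ are at distance at least $k^{-16}$ from each other and from $0$ and $\pi$. Divide these indices into $n$ groups of $K'$ elements, and let $g(b)\in\{1,\dots,n\}$ be the group of $b$. Apply, during the time $\eta$, the coupling
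$$A(x)\xi=\eta\sum_b\one_{\{|x-x_b|<\eta\}}\,(\xi\cdot\mathbf u_\iota)\,\mathbf u_{g(b)} .$$
Let $y=\sum_bt_by_b$ with $\max|t_b|=1$. By \eqref{bern} and Duhamel's formula, $\|U_A(t)y-y\|_{L^\infty}\leqslant k^C\eta$ for $t\leqslant\eta$. Since $\Pi_{K'}y=0$, a second use of Duhamel's formula gives
\begin{equation}\label{pulse}
\Pi_{K'}U_Ay=2\eta^3\Big(\sum_bt_b\,\delta^{K'}_{x_b}\mathbf u_{g(b)}+O(k^C\eta)\Big).
\end{equation}
Choose $b$ with $|t_b|=1$, and let $p(x)=\sin x\prod(\cos x-\cos x_{b'})$, where $b'$ runs over the other indices of the same group. This is a sine polynomial of degree $K'$, with $|p|\leqslant2^{K'}$ and $|p(x_b)|\geqslant k^{-CK}$. Testing \eqref{pulse} against $p\,\mathbf u_{g(b)}$ gives $\|\Pi_{K'}U_Ay\|\geqslant\eta^3k^{-CK}$ for large $K$. As $\|U_Ay\|\leqslant k^C$, the span $F_2$ of the $U_Ay_b$ has dimension $nK'$ and satisfies \eqref{fine}.

\smallskip\noindent{\bf Step 3:} \emph{Dissipation.} Let the system evolve freely during the time $t=K^{-1/2}$. By \eqref{fine}, $\Pi_{K'}$ maps $F_2$ bijectively onto $E_{K'}$. For $z\in E_K$, let $y\in F_2$ satisfy $\Pi_{K'}y=S(-t)z$. Then $S(t)y=z+\cR z$, where $\cR$ is linear and
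$$\|\cR z\|\leqslant e^{-\alpha K'^2t}\eta^{-4}e^{|\D|K^2t}\|z\|\leqslant\exp(4K^{5/4}-K^{3/2})\|z\| .\qedhere$$
\end{proof}

The next proposition removes very small errors exactly. From now on,
$$\delta=\frac{\alpha}{2|\D|}\in\big(0,\tfrac12\big].$$

\begin{proposition}\label{clean}
Let $K$ be a large integer and $I\subset\{1,\dots,K\}$. Assume that
\begin{enumerate}
\item[(a)] $I\subset[(1-\delta)K,K]$, or
\item[(b)] all the eigenvalues of $\D$ have the same real part.
\end{enumerate}
Let $W\subset E_I$ be a subspace invariant under $S(t)$. Let $F\subset H$ and $Z\subset E_I$ be $\exp(-K\log^2K)$-close to $W$. Then there is a coupling $A$ of length $K^{-2}$, with $\|A\|_\infty\leqslant e^{-K}$, such that $U_AF=Z$.
\end{proposition}

\begin{proof}
The space $S(-K^{-2})Z$ is $C\exp(-K\log^2K)$-close to $W$. Hence $F=(\Id+\cR)S(-K^{-2})Z$ for a linear map $\cR:E_I\to H$ with $\|\cR\|\leqslant C\exp(-K\log^2K)$. It is enough to find $A$ such that
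\begin{equation}\label{goal}
U_A(\Id+\cR)=S(K^{-2})\quad\text{on }E_I .
\end{equation}

\noindent{\bf Step 1:} \emph{The linearized problem.} Given $0<\tau\leqslant K^{-2}$ and any $\cR:E_I\to H$, we construct a coupling of length $\tau$ such that
\begin{equation}\label{lin}
S(\tau)\cR+\int_0^\tau S(\tau-t)A(t)S(t)\,dt=0\ \text{ on }E_I,\qquad\|A\|_\infty\leqslant\tau^{-CK}\|\cR\| .
\end{equation}
Write $\cR(\xi e_i)=\sum_j(\cR_{ji}\xi)e_j$, and look for $A=-2\sum_{l\geqslant1}A_l(t)\cos lx$. With $A_0=0$, we have
\begin{equation}\label{prod}
A\,(\xi e_i)=\sum_{j\geqslant1}\big((A_{i+j}-A_{|i-j|})\xi\big)e_j .
\end{equation}
Fix $l\geqslant1$. For $i\in I\cup(-I)$, define an operator on $n\times n$ matrices by $\cD_iX=(l-i)^2\D X-i^2X\D$. These operators commute. Call $i$ \emph{active} if $0<i<l$. By \eqref{prod}, the identity in \eqref{lin} holds provided that, for every $l$ and every $i\in I\cup(-I)$,
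\begin{equation}\label{mom}
\int_0^\tau e^{t\cD_i}A_l(t)\,dt=\begin{cases}-\cR_{l-i,i}&\text{if $i$ is active},\\0&\text{otherwise}.\end{cases}
\end{equation}

We claim that $|(\cD_{i'}-\cD_i)^{-1}|\leqslant K^C$ if $i$ is active and $i'\neq i$. Indeed,
$$(\cD_{i'}-\cD_i)X=(i-i')(u\D X+vX\D),\qquad u=2l-i-i',\quad v=i+i' .$$
In case (a), note that $u>i-i'$. If $i'>0$, then $v\geqslant K$ and $u\geqslant-\delta K$. If $i'<0$, then $u\geqslant K$ and $v\geqslant-\delta K$. Either way, \eqref{coer} gives $\langle u\D X+vX\D,X\rangle\geqslant\frac12\alpha K|X|^2$ for the Hilbert--Schmidt product. In case (b), the operator $X\mapsto u\D X+vX\D$ has norm at most $ClK$, and its eigenvalues have real part at least $(u+v)\alpha=2l\alpha$. The claim then follows from Cramer's rule.

Let $\theta\in C_c^\infty(\tau/2,\tau)$ have integral one and satisfy $|\theta^{(r)}|\leqslant(CK/\tau)^{r+1}$ for $r\leqslant2K$. A convolution of $2K+1$ bump functions of width $c\tau/K$ will do. Put
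$$A_l(t)=-\sum_{i\text{ active}}e^{-t\cD_i}\prod_{i'\neq i}\Big(\Id+(\cD_{i'}-\cD_i)^{-1}\partial_t\Big)\big(\theta(t)\cR_{l-i,i}\big).$$
Integration by parts gives \eqref{mom}. On the support of $\theta$ we have $|e^{-t\cD_i}|\leqslant Ce^{-\alpha(l-i)^2\tau/2}$. Hence
$$\sum_l|A_l(t)|\leqslant(K^C/\tau)^{2K+1}\|\cR\|\sum_{j\geqslant1}e^{-\alpha j^2\tau/2}\leqslant\tau^{-CK}\|\cR\| ,$$
which proves \eqref{lin}.

\smallskip\noindent{\bf Step 2:} \emph{Iteration.} For this coupling we have, on $E_I$,
$$U_A(\Id+\cR)-S(\tau)=\int_0^\tau S(\tau-t)A(t)\big[U_A(t)(\Id+\cR)-S(t)\big]dt .$$
If $\|A\|_\infty\leqslant1$ and $\|\cR\|\leqslant1$, the right hand side has norm at most $C\|A\|_\infty(\|A\|_\infty+\|\cR\|)$. So there is a constant $C_1$ such that, whenever $\tau^{-C_1K}\|\cR\|\leqslant1$,
$$U_A(\Id+\cR)=(\Id+\cR')S(\tau),\qquad\|A\|_\infty\leqslant\tau^{-C_1K}\|\cR\|,\qquad\|\cR'\|\leqslant\tau^{-C_1K}\|\cR\|^2 .$$
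Apply this successively with $\tau_r=2^{-r}K^{-2}$, $\cR_1=\cR$ and $\cR_{r+1}=\cR_r'$. The numbers $h_r=\tau_r^{-C_1K}\|\cR_r\|$ satisfy $h_{r+1}\leqslant2^{C_1K}h_r^2$. For large $K$ we have $h_1\leqslant\min(e^{-K},2^{-C_1K-1})$, and so $h_{r+1}\leqslant h_r/2$ for all $r$. The resulting coupling has length $K^{-2}$ and norm at most $e^{-K}$. Since $\cR_r\to0$, it satisfies \eqref{goal}.
\end{proof}

In the rest of this section we assume that $\D$ has a Jordan block of size at least three, with eigenvalue $d$. Let $\K=\R$ if $d$ is real, and $\K=\C$ otherwise. Take a chain $\xi_1,\xi_2,\xi_3\in\K^n$ with $\xi_1\ne0$, $\D\xi_1=d\xi_1$, $\D\xi_2=d\xi_2+\xi_1$ and $\D\xi_3=d\xi_3+\xi_2$. The injective map $(y^1,y^2,y^3)\mapsto\mathrm{Re}\sum y^r\xi_r$ identifies $\K^3$ with a $\D$-invariant subspace $V\subset\R^n$, on which
$$\D(y^1,y^2,y^3)=(dy^1+y^2,\;dy^2+y^3,\;dy^3).$$
We write $\xi_*=(1,0,0)$. We now work with $V$-valued solutions. A coupling defined on $V$ is extended by zero on $V^\perp$. Note that Proposition \ref{clean}(b) applies to the system on $V$.

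The following proposition is the core of the paper. It multiplies the frequencies of $P$ solutions by $16$ with one coupling. The gain over the bound $CP/N$ in \eqref{mean} is what allows us to reach blocks of size three. We call \emph{selection} a set $\cS\subset\{1,\dots,2P\}$ which contains exactly one element of each pair $\{2p-1,2p\}$.

\begin{proposition}\label{transport}
There are constants $h\in(0,1]$ and $\Lambda_0$ with the following property. Let $N,\Lambda,P$ be positive integers with $\Lambda\geqslant\Lambda_0$ and $2P\Lambda\leqslant N$, and put $n_\nu=N+\nu\Lambda$ for $1\leqslant\nu\leqslant2P$. For each selection $\cS$ there is a $\K$-linear coupling $A^\cS$ on $V$, of length $15h$, such that for every $\nu\in\cS$
\begin{equation}\label{ends}
U_{A^\cS}(\xi_*e_{n_\nu}+y_\nu^-)=\kappa_\nu(\xi_*e_{16n_\nu}+y_\nu^+).
\end{equation}
Here $\kappa_\nu\in\K\setminus\{0\}$, $\|y^\pm_\nu\|\leqslant N^C$, $y_\nu^-$ contains only frequencies smaller than $n_\nu$, and $y^+_\nu$ contains only frequencies larger than $16n_\nu$. Moreover,
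\begin{equation}\label{mean}
2^{-P}\sum_\cS\|A^\cS\|_\infty\leqslant\frac CN\Big(\sqrt{P\log N}+P\Lambda^{-3/2}\Big).
\end{equation}
\end{proposition}

\begin{proof}
\noindent{\bf Step 1:} \emph{A scalar equation and weighted norms.} We use the time $s=Nt/h\in[0,15N]$ and a coupling of the form
$$Ay=\frac{b(s,x)}{h^3N}\,(0,0,y^1),\qquad b=-2\sum_{l\geqslant1}b_l(s)\cos lx,\qquad b_l(s)\in\K .$$
Put $|b|_1=\sup_s\sum_l|b_l(s)|$. A subscript $i$ denotes the coefficient of $e_i$. By \eqref{prod}, $(bv)_i=\sum_j(b_{i+j}-b_{|i-j|})v_j$, with $b_0=0$.

The $\nu$-th solution will be concentrated near the frequency $k_\nu(s)=n_\nu(1+s/N)$. We have
$$N\leqslant k_\nu\leqslant32N,\qquad1\leqslant k_\nu'\leqslant2,\qquad|k_\nu-k_{\nu'}|\geqslant|\nu-\nu'|\Lambda .$$
In Steps 1 to 3 we fix $\nu\in\{1,\dots,2P\}$ and write $k=k_\nu$. Set
$$\mu_i(s)=\frac{hd}N\big(i^2-k(s)^2\big),\qquad L_i=\partial_s+\mu_i,\qquad\gamma_i=\frac{i^4}{N^4},\qquad\kappa(s)=\exp\Big(-\frac{hd}N\int_0^sk^2\Big).$$
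A direct computation shows that the coefficients
\begin{equation}\label{lift}
y_i=\kappa\cdot\Big(v_i,\ -\frac N{hi^2}L_iv_i,\ \Big(\frac N{hi^2}\Big)^2L_i^2v_i\Big)
\end{equation}
satisfy \eqref{red} if and only if
\begin{equation}\label{scalar}
L_i^3v_i=\gamma_i\,(bv)_i\qquad\forall i\geqslant1 .
\end{equation}

Let $R\geqslant2$ be an integer with $R^2\leqslant\Lambda/2$. It will be fixed in Step 4, and until then the constants do not depend on it. For sequences of bounded measurable functions of $s$, put
$$w_i(s)=\min\big(R+|i-k(s)|,\,N\big),\qquad\|v\|_\pm=\sup_{i,s}\,w_i(s)^{\pm3/2}|v_i(s)| .$$
We say that $b$ is \emph{of type $\nu'$} if $b_l(s)=0$ whenever $|l-2k_{\nu'}(s)|>\Lambda$. Then
\begin{equation}\label{mult}
\|bv\|_-\leqslant C|b|_1\|v\|_+\times\begin{cases}R^{-3}&\text{if $b$ is of type $\nu$},\\ \big(R\Lambda|\nu-\nu'|\big)^{-3/2}&\text{if $b$ is of type $\nu'\neq\nu$}.\end{cases}
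\end{equation}
Indeed, for given $i$ and $l$ at most three indices $j$ satisfy $i+j=l$ or $|i-j|=l$, so it suffices to bound $w_iw_j$ from below. We always have $w_iw_j\geqslant R^2$. Suppose that $|l-2k_{\nu'}|\leqslant\Lambda$ with $\nu'\neq\nu$. Then $|i-k|+|j-k|$ is at least $|l-2k|\geqslant\Lambda|\nu-\nu'|$ if $i+j=l$, and at least $l\geqslant N\geqslant\Lambda|\nu-\nu'|$ if $|i-j|=l$. Thus $w_iw_j\geqslant\frac12R\Lambda|\nu-\nu'|$.

\smallskip\noindent{\bf Step 2:} \emph{An approximate solution.} Fix a smooth even function $\Theta$, nonincreasing on $[0,\infty)$, such that
$$\Theta=1\text{ on }[0,\tfrac18],\qquad\Theta(\sigma)=1-\sigma\text{ on }[\tfrac14,\tfrac34],\qquad\Theta=0\text{ on }[\tfrac78,\infty).$$
For $n_\nu\leqslant i\leqslant16n_\nu$, define $s_i$ by $k(s_i)=i$, and put
$$\bar v_i(s)=\Theta(k(s)-i)\,e^{-\int_{s_i}^s\mu_i},\qquad f_i=\gamma_i^{-1}L_i^3\bar v_i=\gamma_i^{-1}(k')^3\,\Theta'''(k-i)\,e^{-\int_{s_i}^s\mu_i}.$$
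For the other $i$, put $\bar v_i=f_i=0$. On the support of $\bar v_i$ we have $|s-s_i|\leqslant1$ and $|\mu_i|\leqslant64h|d|$. We fix $h$ so small that the exponentials above have modulus in $[\frac56,\frac65]$ there. Then $|f_i|\leqslant C$ and $\|\bar v\|_+\leqslant CR^{3/2}$.

At a given time $s$, let $j=\lfloor k(s)\rfloor$. Only the indices $j$ and $j+1$ contribute to $\bar v$ and $f$, and $\max(|\bar v_j|,|\bar v_{j+1}|)\geqslant\frac13$. Since $f(s)=0$ when $k(s)-j\in[\frac14,\frac34]$, we also have
\begin{equation}\label{dom}
f(s)\neq0\quad\Longrightarrow\quad\min(|\bar v_j|,|\bar v_{j+1}|)\leqslant\tfrac12\max(|\bar v_j|,|\bar v_{j+1}|).
\end{equation}

We now define an approximate division by $\bar v$. Let $r$ be an integer with $2\leqslant r\leqslant\Lambda/2$, and let $\psi=(\psi_i(s))$ vanish for $|i-j|>r$. Consider, at each time, the equations
$$b_{i+j}\bar v_j+b_{i+j+1}\bar v_{j+1}=\psi_i,\qquad|i-j|\leqslant r .$$
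If $|\bar v_j|\geqslant|\bar v_{j+1}|$, we take the $b_{i+j}$ with $|i-j|\leqslant r$ as unknowns, set the other $b_l$ to zero, and solve in decreasing order of $i$. Otherwise we take the $b_{i+j+1}$ as unknowns and solve in increasing order. This defines a linear map $\psi\mapsto b=T_r\psi$. The function $T_r\psi$ is of type $\nu$, and $|b_l|\leqslant3\sum_i|\psi_i|$. The coefficient $(b\bar v-\psi)_i$ vanishes unless $|i-j|=r+1$ or $i\geqslant k+N$, and in both cases $w_i\geqslant r$. Hence
\begin{equation}\label{div}
|T_r\psi|_1\leqslant Cr\sup_s\sum_i|\psi_i|,\qquad\|(T_r\psi)\bar v-\psi\|_-\leqslant Cr^{-3/2}\sup_s\sum_i|\psi_i| .
\end{equation}

Put $b^\nu=T_{\lfloor\Lambda/2\rfloor}f$. By \eqref{dom}, its coefficients decrease geometrically, so that
\begin{equation}\label{model}
|b^\nu|_1\leqslant C,\qquad\|b^\nu\bar v-f\|_-\leqslant C\Lambda^{-3/2}.
\end{equation}
Moreover, $b^\nu$ vanishes when $k(s)$ is within $\frac18$ of an integer or within $\frac14$ of a half-integer. These are the only times at which the formula defining it changes. It follows that $b^\nu$ is Lipschitz in $(s,x)$ with constant $CN$.

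\smallskip\noindent{\bf Step 3:} \emph{The linear problem away from the frequency $k$.} To each $g$ with $\|g\|_-<\infty$ we associate, linearly, two sequences $z$ and $\psi$ such that
\begin{gather}
L_i^3z_i=\gamma_i(g_i+\psi_i),\qquad\|z\|_+\leqslant C\|g\|_-,\label{green1}\\
|\psi_i|\leqslant CR^{3/2}\|g\|_-,\qquad\psi_i(s)=0\ \text{ if }|i-k(s)|>R+1 .\label{green2}
\end{gather}
Frequencies above $k$ are integrated forward in time, and frequencies below $k$ backward. For $|i-k(s)|\geqslant R$, put
$$\rho_i(s)=\gamma_i\int_{s_*}^s\frac{(s-s')^2}2\,e^{-\int_{s'}^s\mu_i}\,g_i(s')\,ds',\qquad s_*=\begin{cases}0&\text{if }i>k(s),\\15N&\text{if }i<k(s).\end{cases}$$
Then $L_i^3\rho_i=\gamma_ig_i$. Let $\Delta=|i^2-k(s)^2|/N$, so that $\Delta\geqslant|i-k(s)|\geqslant\frac12w_i(s)$. Since $k$ is increasing, the exponential in the integral has modulus at most $e^{-h\alpha\Delta|s-s'|}$. Also $w_i(s')\leqslant w_i(s)(1+|s-s'|)$. Therefore
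\begin{equation}\label{rho}
|L_i^p\rho_i(s)|\leqslant C\gamma_i\Delta^{p-3}w_i(s)^{3/2}\|g\|_-,\qquad p=0,1,2 .
\end{equation}
We have $\gamma_i\Delta^{-3}\leqslant Cw_i^{-3}$. This is clear for $i\leqslant64N$, while for $i>64N$ we have $\Delta\geqslant i^2/(2N)$ and $\gamma_i\Delta^{-3}\leqslant8/(Ni^2)$.

Let $\chi$ be a fixed smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and let $\chi_i(s)=\chi(|i-k(s)|-R)$. Put
$$z_i=\chi_i\rho_i,\qquad\psi_i=(\chi_i-1)g_i+\gamma_i^{-1}[L_i^3,\chi_i]\rho_i .$$
Then \eqref{green1} and \eqref{green2} follow from \eqref{rho}. For $p=0,1,2$ we also have
\begin{equation}\label{bdry}
\begin{gathered}
L_i^pz_i(0)=0\ \text{ for }i\geqslant n_\nu,\qquad L_i^pz_i(15N)=0\ \text{ for }i\leqslant16n_\nu,\\
i^{-2p}|L_i^pz_i|\leqslant N^Ci^{-2}\|g\|_-\ \text{ for all }i .
\end{gathered}
\end{equation}

The source $\psi$ will be produced by an additional coupling, $\beta=T_{R^2}\psi$. By \eqref{div} and \eqref{green2},
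\begin{equation}\label{beta}
|\beta|_1\leqslant CR^{9/2}\|g\|_-,\qquad\|\beta\bar v-\psi\|_-\leqslant CR^{-1/2}\|g\|_- .
\end{equation}

\smallskip\noindent{\bf Step 4:} \emph{The fixed point.} We now display the index $\nu$. Fix a selection $\cS$. Consider the Banach space of families $g=(g^\nu)_{\nu\in\cS}$ with the norm $\max_\nu\|g^\nu\|_-$, where each $g^\nu$ is measured with its own weights. Let $z^\nu,\psi^\nu,\beta^\nu$ be associated with $g^\nu$ by Step 3, and put
\begin{equation}\label{b}
b=\sum_{\nu\in\cS}(b^\nu+\beta^\nu)-\sum_{\nu\notin\cS}b^\nu,\qquad v^\nu=\bar v^\nu+z^\nu .
\end{equation}
The terms with $\nu\notin\cS$ transport no solution. They are there to produce cancellations in Step 5.

By \eqref{green1}, all the $v^\nu$, $\nu\in\cS$, solve \eqref{scalar} with this same $b$ as soon as $g=\Phi(g)$, where $\Phi^\nu(g)=bv^\nu-f^\nu-\psi^\nu$. We split
$$\Phi^\nu(g)=(b^\nu\bar v^\nu-f^\nu)+(\beta^\nu\bar v^\nu-\psi^\nu)+(b^\nu+\beta^\nu)z^\nu+(b-b^\nu-\beta^\nu)(\bar v^\nu+z^\nu).$$
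The map $\Phi$ is the sum of a constant term $\Phi_0$, a linear map $\Phi_1$, and a bilinear map $\Phi_2$ evaluated at $(g,g)$. The function $b-b^\nu-\beta^\nu$ is a sum of one term of each type $\nu'\neq\nu$, and $\sum_{\nu'\neq\nu}|\nu-\nu'|^{-3/2}\leqslant C$. Thus \eqref{mult}, \eqref{model}, \eqref{green1} and \eqref{beta} give
$$\|\Phi_0\|\leqslant C_2\Lambda^{-3/2},\qquad\|\Phi_1\|\leqslant C_2\big(R^{-1/2}+R^{9/2}\Lambda^{-3/2}\big),\qquad\|\Phi_2\|\leqslant C_2R^{9/2},$$
where $C_2$ is independent of $R$, $N$, $\Lambda$, $P$ and $\cS$. Fix $R$ such that $C_2R^{-1/2}\leqslant\frac14$. If $\Lambda_0$ is large enough, $\Phi$ is $\frac12$-Lipschitz on the ball of radius $2C_2\Lambda^{-3/2}$ and maps this ball into itself. Let $g$ be its fixed point, and let $A^\cS$ be the corresponding coupling.

By the last bound in \eqref{bdry}, formula \eqref{lift} defines a continuous $H$-valued function, which is therefore a mild solution of \eqref{red}. Near $s=0$, the only nonzero coefficient of $\bar v^\nu$ has index $i=n_\nu$, and it satisfies $L_i\bar v_i^\nu=0$ and $\bar v^\nu_i(0)=1$. The same holds at $s=15N$ with $i=16n_\nu$. Together with \eqref{bdry}, this gives \eqref{ends}, with $\kappa_\nu=\kappa(15N)$.

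\smallskip\noindent{\bf Step 5:} \emph{Size of the coupling.} Let $\epsilon_p=1$ if $2p\in\cS$, and $\epsilon_p=-1$ otherwise. By \eqref{beta} and \eqref{b},
$$\|b\|_\infty\leqslant\Big\|\sum_{p=1}^P\epsilon_p(b^{2p}-b^{2p-1})\Big\|_\infty+CP\Lambda^{-3/2}.$$
For a uniformly distributed selection, the $\epsilon_p$ are independent symmetric signs. The functions $b^\nu$ do not depend on $\cS$ and are bounded by $C$. The sum is $CN^2$-Lipschitz on $[0,15N]\times[0,\pi]$, so its supremum norm exceeds its maximum modulus over a fixed grid of $N^C$ points by at most $1$. Hoeffding's inequality and a union bound show that the mean of this maximum is at most $C\sqrt{P\log N}$. This proves \eqref{mean}.
\end{proof}

Repeating this operation at smaller and smaller scales sends the frequencies to infinity in finite time.

\begin{proposition}\label{kill}
For every large integer $m$ there exist an integer $K\in[m^{31},2m^{31}]$, a set $I$ of at least $\delta m^{18}/3$ integers contained in $[(1-\delta)K,K]$, and a coupling $A$ of length at most $Cm^{-14}\log^3m$, such that
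$$\|A\|_\infty\leqslant\frac{C\sqrt{\log m}}m\qquad\text{and}\qquad U_AW=\{0\},\quad\text{where }W=\bigoplus_{j\in I}\K\,\xi_*e_j .$$
\end{proposition}

\begin{proof}
Put $P=\lfloor\delta m^{18}/2\rfloor$ and, for $r\geqslant0$,
$$q_r=2^rm^7,\qquad N_r=8^rm^{24},\qquad\Lambda_r=8^rm^6 .$$
Let $A_r^\cS$ be given by Proposition \ref{transport} with the parameters $N_r,\Lambda_r,P$. By \eqref{mean}, there is one selection $\cS$ such that
\begin{equation}\label{sum}
\sum_{r\geqslant0}q_r^2\|A_r^\cS\|_\infty\leqslant C\sum_{r\geqslant0}2^{-r}m^{-10}\Big(m^9\sqrt{\log N_r}+m^9\Big)\leqslant\frac{C\sqrt{\log m}}m .
\end{equation}
Let $W_r=\bigoplus_{\nu\in\cS}\K\,\xi_*e_{N_r+\nu\Lambda_r}$. For a positive integer $q$, let $\mathcal T_q$ be the isometry of $H$ which sends $\xi e_j$ to $\xi e_{qj}$. The spaces $\mathcal T_qW_r$ are invariant under $S(t)$, and $\mathcal T_{16}W_r=\mathcal T_2W_{r+1}$.

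Extend the solutions in \eqref{ends} by free evolution during the time $\ell=\log^3N_r$, both backward and forward. The backward extension exists because their initial values belong to $E_{2N_r}$. In each direction, let $j\geqslant N_r$ be the main frequency in \eqref{ends}. Relative to the main term, the component of frequency $i$ of $y_\nu^\pm$ is multiplied by a matrix of norm at most
$$C(1+\ell i^2)^2e^{-\alpha\ell|i^2-j^2|}\leqslant C(1+\ell i^2)^2e^{-\alpha\ell(i+N_r)} .$$
Let $Z_r\subset E_{2N_r}$ and $F_r$ be the $\K$-spans of the initial and final values of the extended solutions. It follows that they are $\exp(-cN_r\log^3N_r)$-close to $W_r$ and to $\mathcal T_{16}W_r$, respectively.

Both $F_r$ and $\mathcal T_2Z_{r+1}\subset E_{32N_r}$ are thus close to $\mathcal T_{16}W_r$. By Proposition \ref{clean}(b), applied on $V$ with all the frequencies up to $32N_r$, a coupling of norm at most $e^{-N_r}$ maps $F_r$ onto $\mathcal T_2Z_{r+1}$. Altogether we obtain a coupling $\hat A_r$ of length at most $C\log^3N_r$ such that
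$$U_{\hat A_r}Z_r=\mathcal T_2Z_{r+1},\qquad\|\hat A_r\|_\infty\leqslant\|A^\cS_r\|_\infty+e^{-N_r}.$$
In the same way, a coupling $\hat A_{-1}$ of length at most $1$ and norm at most $e^{-N_0}$ maps $W_0$ onto $Z_0$.

Extend couplings evenly and solutions oddly, with period $2\pi$ in $x$. If $y$ solves \eqref{red} with the coupling $\hat A$, then $y(q^2t,qx)$ solves it with $q^2\hat A(q^2t,qx)$. Rescale in this way $\hat A_{-1}$ with $q=q_0$, and $\hat A_r$ with $q=q_r$. Applied in succession, the rescaled couplings map
$$W:=\mathcal T_{q_0}W_0\longrightarrow\mathcal T_{q_0}Z_0\longrightarrow\mathcal T_{q_1}Z_1\longrightarrow\mathcal T_{q_2}Z_2\longrightarrow\cdots .$$
They form a coupling $A$ of length at most $C\sum_rq_r^{-2}\log^3N_r\leqslant Cm^{-14}\log^3m$. Its norm satisfies the stated bound by \eqref{sum}. The elements of $\mathcal T_{q_r}Z_r$ contain no frequency smaller than $q_r$. Since solutions are continuous in $H$, every Fourier coefficient of $U_Ay$ vanishes for $y\in W$.

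Finally, the frequencies of $W$ form the set $I=\{m^{31}+\nu m^{13}:\nu\in\cS\}$, and we take $K=m^{31}+2Pm^{13}\leqslant(1+\delta)m^{31}$.
\end{proof}

The last result of this section will dispose of the finitely many dimensions which remain at the end. Here the coupling may be large and may depend on the initial datum.

\begin{proposition}\label{single}
For every $y_0\in H$ and every $\tau>0$ there is a coupling $A$ of length at most $\tau$ such that $U_Ay_0=0$.
\end{proposition}

\begin{proof}
Let $y_0\neq0$ and $\sigma=\min(1,\tau/4)$. By Proposition \ref{kill}, some coupling of length at most $\sigma$ annihilates a function $w=\xi_*e_j$. It suffices to steer $y_0$ to $w$ within the time $3\sigma$. In this proof the constants may depend on $\sigma$ and $j$.

Put $z(t)=S(t-\sigma)w$ for $0\leqslant t\leqslant\sigma$, and let $J$ be an interval on which $e_j\geqslant\frac12$. We apply Proposition \ref{obs} to the transpose of $\D$ and use the $L^1$--$L^\infty$ duality. For every $\zeta_0\in H$ this gives a function $f$ supported in $[\sigma/2,\sigma]\times\bar J$, with $\|f\|_\infty\leqslant C\|\zeta_0\|$, such that the Dirichlet solution of $\zeta_t=\D\zeta_{xx}+f$, $\zeta(0)=\zeta_0$, vanishes at time $\sigma$. For $t\geqslant\sigma/2$ we have $\|\zeta(t)\|_{L^\infty}\leqslant C\|\zeta_0\|$. So, if $\zeta_0$ is small, $y=z+\zeta$ is bounded away from zero on the support of $f$. Then $y$ solves \eqref{red} with the bounded coupling $A\xi=|y|^{-2}(y\cdot\xi)f$. Hence every element of a neighbourhood of $z(0)$ can be steered to $w$ in time $\sigma$.

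We reach this neighbourhood by a short and strong coupling, as is usual in multiplicative control \cite{Kh}. The functions $y_1=S(\sigma)y_0$ and $z(0)$ are analytic and not identically zero, so they are nonzero almost everywhere. As $n\geqslant2$, there is a measurable matrix $G(x)$, the sum of a scalar matrix and a skew-symmetric one, such that $e^{G(x)}y_1(x)=z(0,x)$ almost everywhere. Put $G_M=G\one_{\{|G|\leqslant M\}}$. By dominated convergence, $e^{G_M}y_1\to z(0)$ in $H$ as $M\to\infty$. For fixed $M$, let $A=G_M/\eta$, with length $\eta$. Iterating Duhamel's formula and using the strong continuity of $S$, we get $U_Ay_1\to e^{G_M}y_1$ as $\eta\to0$. It remains to take $M$ large, and then $\eta\leqslant\sigma$ small.
\end{proof}

\section{Proof of the main result}

\begin{proof}[Proof of Theorem \ref{main}]
By Section 2 we may work with \eqref{red}. If (i) fails, then every $U_A$ is injective by Proposition \ref{bu}, so (ii) and (iii) fail. Assume now that (i) holds.

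\smallskip\noindent{\bf Step 1:} \emph{Reduction of the dimension.} Let $m$ be large, let $K,I,W$ be given by Proposition \ref{kill}, and let $F\subset H$ be a finite dimensional subspace. We perform the following round.

First apply Proposition \ref{restore}. If the image of $F$ has dimension at most $C_0K\leqslant2C_0m^{31}$, the round is over. Otherwise this image contains a subspace which is $\exp(-K^{4/3})$-close to $E_K$, and hence one which is $\exp(-K^{4/3})$-close to $W$. Next apply Proposition \ref{clean}(a) with $Z=W$, after which the image of $F$ contains $W$. Finally apply the coupling of Proposition \ref{kill}, which annihilates $W$.

A round has length at most $Cm^{-14}\log^3m$, and its coupling has norm at most $C\sqrt{\log m}/m$. It either lowers the dimension by at least $\delta m^{18}/3$, or leaves a space of dimension at most $2C_0m^{31}$. So $Cm^{12}$ rounds suffice to pass from a dimension at most $2C_0(m+1)^{31}$ to a dimension at most $2C_0m^{31}$. Their total length is at most $C_3m^{-2}\log^3m$, for a constant $C_3$.

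\smallskip\noindent{\bf Step 2:} \emph{Proof of (iii).} Given $T$ and $\varepsilon$, choose $m_0$ so large that Step 1 applies for all $m\geqslant m_0$ with couplings of norm at most $\varepsilon$, and that
$$\sum_{m\geqslant m_0}C_3m^{-2}\log^3m\leqslant T .$$
Put $r_0=\lfloor2C_0m_0^{31}\rfloor$. For each $k$, start from $F=E_k$ and apply Step 1 with $m$ decreasing from a sufficiently large value down to $m_0$. Extending by zero, we obtain a coupling $A_k$ of length $T$ such that
$$\|A_k\|_\infty\leqslant\varepsilon,\qquad\dim U_{A_k}E_k\leqslant r_0 .$$
A subsequence of $(A_k)$ converges weakly-$*$ in $L^\infty$ to some $A$ with $\|A\|_\infty\leqslant\varepsilon$.

Let $y_0\in H$. By \eqref{coer}, the solutions $y^k(t)=U_{A_k}(t)y_0$ are bounded in $L^2(0,T;H^1_0)\cap H^1(0,T;H^{-1})$. By the Aubin--Lions lemma they are relatively compact in $L^2(0,T;H)$. We can therefore pass to the limit in the product $A_ky^k$. By uniqueness, $U_{A_k}y_0\rightharpoonup U_Ay_0$ in $H$ along the subsequence.

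Now let $y_0,\dots,y_{r_0}\in\bigcup_kE_k$ and $z_0,\dots,z_{r_0}\in H$. For large $k$ we have $\det(\langle U_{A_k}y_i,z_j\rangle)_{i,j}=0$, and so $\det(\langle U_Ay_i,z_j\rangle)_{i,j}=0$. By density this holds for all $y_i\in H$. Thus $U_A$ has rank at most $r_0$.

\smallskip\noindent{\bf Step 3:} \emph{Proof of (ii).} By (iii), some coupling of length $T/2$ maps $H$ onto a space of finite dimension $r$. If $r>0$, apply Proposition \ref{single}, with $\tau=T/(2r)$, to a nonzero element of this space. This lowers the dimension by at least one. After at most $r$ such operations, with the same $\tau$, the image of $H$ is $\{0\}$. We have used finitely many bounded couplings, of total length at most $T$, and we extend the result by zero up to time $T$.
\end{proof}

\section{Finite time stabilization for semilinear systems}

Consider finally the fully actuated semilinear system
\begin{equation}\label{semi}
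\left\lbrace\begin{array}{lll}
\partial_tY=\D\M Y+F(Y)+v&\text{in}&Q,\\
\mathbf CY=0&\text{on}&\Sigma,\\
Y(0,x)=Y_0(x)&\text{in}&(0,1),
\end{array}\right.
\end{equation}
with $F:\R^n\to\R^n$ globally Lipschitz and $F(0)=0$. The heat equation can be stabilized in finite time by time-varying feedbacks \cite{CN}, but backward uniqueness rules out a bound $|v|\leqslant C|Y|$. For systems, the Jordan structure decides whether this obstruction persists.

\begin{theorem}
Assume \eqref{coer} and \eqref{coef}, and let $T>0$.
\begin{enumerate}
\item If $\D$ has a Jordan block of size at least three, there is a pointwise feedback $v=G(t,x,Y)$ under which every solution of \eqref{semi} satisfies $Y(T)=0$. Here $G$ is measurable, globally Lipschitz in $Y$ uniformly in $(t,x)$, and $G(t,x,0)=0$.
\item Otherwise, no solution of \eqref{semi} with $Y_0\neq0$ and $|v|\leqslant C|Y|$ almost everywhere, for some constant $C$, satisfies $Y(T)=0$.
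\end{enumerate}
\end{theorem}

\begin{proof}
In the first case, take $G(t,x,Y)=A(t,x)Y-F(Y)$ with $A$ given by Theorem \ref{main}(ii). In the second case, $Y$ solves the uncontrolled system \eqref{syst} with the bounded coupling $A\xi=|Y|^{-2}(Y\cdot\xi)(F(Y)+v)$, set to zero where $Y=0$. Proposition \ref{bu} then applies.
\end{proof}

\end{document}
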